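# Sub-Poisson sequences: Maximal inequalities, optimal constants, and majorising measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the partial sums of $n$ arbitrarily dependent random variables can become when every block sum has the sub-Poisson variance proxy that independence would guarantee. For total variance proxy $\sigma^2$, the largest possible expected maximum equals $e\log(1+\sigma\log n)+O(1+\sigma)$. For fixed $\sigma$, dependence therefore costs $e\log\log n$. This cost is attained by uncorrelated variables all of whose subset sums have optimal proxy equal to their variance, and it is exactly halved when signed sums are controlled too. We also obtain a maximal Bennett inequality, an unbounded process with sub-Poisson increments, and a majorising measure formula that gives the worst case, up to universal constants, on every finite metric space.

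**Keywords:** Rademacher–Menshov inequality, Bennett inequality, variance proxy, conjugate function, chaining

## 1 Introduction

A concentration bound for a sum is often needed for all partial sums at once. For independent variables and martingales this usually comes at no cost [6, 7]. Under general dependence, one tries to deduce it from bounds on sums over consecutive blocks. Two cases are classical. If only the variances of block sums are controlled, the expected maximum of $n$ partial sums with total variance $\sigma^2$ can be of order $\sigma\log n$, and no larger [11, 14]. If the block sums are sub-Gaussian, it is at most of order $\sigma$ [12].

The optimal sub-Poisson variance proxy of Leskelä and Välimaa [10] lies between these cases. It is subadditive over independent sums, but its square root is not a norm. It thus falls outside the theory of processes with increments bounded in an Orlicz norm [1, 2, 15], which includes the characterisation of convergent orthogonal series [13]. The closest maximal inequalities are those of Kevei and Mason [8, 9], who derive a maximal Bernstein bound from Bernstein bounds for blocks. Their constant depends on the variance per summand, which tends to zero in the Poisson regime where $\sigma$ is fixed and $n\to\infty$. In that regime, chaining with Bernstein tails [5] gives order $\log n$, and a union bound with Bennett tails (see [16]) gives $\log n/\log\log n$. Inserting the sub-exponential norm estimate of [10] into the entropy integral improves this to $O(\log\log n)$, but leaves open whether any growth occurs.

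We show that the worst case is
$$e\log(1+\sigma\log n)+O(1+\sigma),$$
uniformly in $n$ and $\sigma$. The upper bound comes with a tail estimate that retains the exact Bennett quantile. The lower bound persists when all sums with weights in $[0,1]$ are controlled, while weights in $[-1,1]$ change the constant to $e/2$. We then determine, up to universal factors, the worst case for each individual variance profile and each finite metric space.

Section 2 fixes the terminology. Section 3 proves the maximal inequalities, and Section 4 shows that they are optimal. Section 5 treats general index sets, and Section 6 contains examples. Three elementary lemmas are collected in Appendix A.

## 2 Sub-Poisson sequences

Throughout, $C$ is a universal constant that may change between occurrences, and $\phi(\lambda)=e^\lambda-1-\lambda$. The power series of $\phi$ gives
$$\phi(a\lambda)\le a^2\phi(\lambda),\qquad 0\le a\le1,\ \lambda\ge0. \tag{2.1}$$
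A centered random variable $X$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda X}\le e^{v\phi(|\lambda|)}$ for all real $\lambda$. The least such $v$ is denoted $\sigma^2_{\rm SP}(X)$.

We use the following facts from [10, Sections 3–5]. Variance proxies add over independent sums. If $X$ has proxy $v$, then $\mathbb EX^2\le v$, the variable $aX$ has proxy $a^2v$ for $|a|\le1$, and Bennett's inequality holds:
$$\mathbb P(|X|>b(v,u))\le2e^{-u},\qquad b(v,u)=\inf_{\lambda>0}\frac{u+v\phi(\lambda)}{\lambda},\quad u\ge0. \tag{2.2}$$

Let $X_1,\dots,X_n$ be centered, and write $S_k=X_1+\dots+X_k$ and $S^*=\max_{0\le k\le n}|S_k|$. Let $v_1,\dots,v_n>0$ and $\sigma^2=\sum_iv_i$. We say that the sequence

- is *sub-Poisson with profile* $(v_i)$ if
$$\sigma^2_{\rm SP}(S_j-S_i)\le v_{i+1}+\dots+v_j\qquad\text{for all }0\le i<j\le n; \tag{2.3}$$
- *admits weights in* $[-\theta,1]$, where $0\le\theta\le1$, if
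$$\sigma^2_{\rm SP}\Big(\sum_ia_iX_i\Big)\le\sum_ia_i^2v_i\qquad\text{for all }a\in[-\theta,1]^n. \tag{2.4}$$

Condition (2.4) implies (2.3). Independent variables with proxies $v_i$ satisfy (2.4) with $\theta=1$.

## 3 Maximal inequalities

The next result gives two bounds for the mean of $S^*$ and a maximal form of (2.2).

**Proposition 3.1.** *Assume (2.4), or assume only (2.3) and put $\theta=0$. Then*
$$\mathbb ES^*\le\frac e{1+\theta}\log(1+\sigma\log n)+C(1+\sigma), \tag{3.1}$$
$$\mathbb ES^*\le C\big(\sigma+\log(1+\sigma\log n)\big). \tag{3.2}$$
*Moreover, for every $u\ge0$, with probability at least $1-e^{-u}$,*
$$S^*\le b(\sigma^2,u)+\frac e{1+\theta}\log(1+\log n)+C(1+\sigma+\sqrt u). \tag{3.3}$$

*Proof.* Let $t_k=(v_1+\dots+v_k)/\sigma^2$. For $0\le L<\log n$, group the indices $0,\dots,n$ by the value of $\lfloor e^Lt_k\rfloor$. For $L\ge\log n$, use singleton groups. Let $T_L$ consist of the first and last indices of all groups, so that $|T_L|\le4e^L$, and put $S_L^*=\max_{k\in T_L}|S_k|$.

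If $k^-$ and $k^+$ are the first and last indices in the group of $k$, then
$$D_k=(S_k-S_{k^-})-\theta(S_{k^+}-S_k)$$
has proxy $\sigma^2e^{-L}$. Since $(1+\theta)S_k=S_{k^-}+\theta S_{k^+}+D_k$, we have for every $L'$
$$S^*_{L'}\le S_L^*+\frac1{1+\theta}\max_{k\in T_{L'}}|D_k|. \tag{3.4}$$

Bounding a maximum by the root of a sum of squares gives $\mathbb ES_0^*\le2\sigma$ and $\mathbb E\max_{k\in T_{L+1}}|D_k|\le2\sqrt e\,\sigma$. Hence
$$\mathbb ES_L^*\le4\sigma(L+1),\qquad L=0,1,2,\dots \tag{3.5}$$

Now fix an event $A$ with $\mathbb P(A)\ge e^{-u}$. If $Y_1,\dots,Y_N$ have proxy $v$, then $\mathbb E(e^{\lambda\max|Y_i|}\mid A)\le2Ne^{u+v\phi(\lambda)}$ for $\lambda>0$. By Jensen's inequality,
$$\mathbb E(\max_i|Y_i|\mid A)\le b(v,u+\log2N). \tag{3.6}$$
Together with Lemma A.1(ii), this gives
$$\mathbb E\Big(\max_{k\in T_{eL}}|D_k|\Bigm|A\Big)\le b(\sigma^2e^{-L},u+eL+3)\le e+\frac{u+3}L+\frac{2\sigma\sqrt{u+eL+3}}L.$$
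Take $L=L_0e^j$, where $L_0\ge1+\sqrt u$. The last two terms are then at most $3(1+\sqrt u)e^{-j}$ and $5\sigma e^{-j/2}$. At most $1+\log(1+L_0^{-1}\log n)$ steps are needed to reach $L\ge\log n$. Iterating (3.4), we obtain
$$\mathbb E(S^*\mid A)\le\mathbb E(S^*_{L_0}\mid A)+\frac e{1+\theta}\log\Big(1+\frac{\log n}{L_0}\Big)+C(1+\sigma+\sqrt u). \tag{3.7}$$

Inequality (3.1) follows from (3.5) and (3.7) with $u=0$ and $L_0=\lceil1/\sigma\rceil$. It implies (3.2) when $\sigma\log n\ge1$. Otherwise (3.2) follows from (3.5) with $L=\lceil\log n\rceil$.

For (3.3), take $L_0=1+\sqrt u$. By (3.6), $\mathbb E(S^*_{L_0}\mid A)\le b(\sigma^2,u+\sqrt u+4)$. By Lemma A.1(i)–(ii), this is at most $6+5\sigma$ if $u<1$, and at most
$$(1+5/\sqrt u)\,b(\sigma^2,u)\le b(\sigma^2,u)+5\sqrt u+10\sigma$$
if $u\ge1$. Thus $\mathbb E(S^*\mid A)\le x$, where $x$ is the right side of (3.3). The event $\{S^*>x\}$ violates this bound, so its probability is less than $e^{-u}$. ∎

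**Remark 3.2.** A step from $L$ to $rL$ costs about $r$ and advances $\log L$ by $\log r$. The constant in (3.1) arises as $\min_{r>1}r/\log r=e$.

## 4 Optimal constants

Both bounds for the mean can be reversed, for all values of the parameters.

**Proposition 4.1.** *For every $n\ge1$, $\sigma>0$ and $\theta\in[0,1]$ there are centered uncorrelated variables $X_1,\dots,X_n$ such that*
$$\sigma^2_{\rm SP}\Big(\sum_ia_iX_i\Big)=\operatorname{Var}\Big(\sum_ia_iX_i\Big)=\frac{\sigma^2}n\sum_ia_i^2\qquad\text{for all }a\in[-\theta,1]^n, \tag{4.1}$$
*and*
$$\mathbb ES^*\ge\frac e{1+\theta}\log(1+\sigma\log n)-C(1+\sigma), \tag{4.2}$$
$$\mathbb ES^*\ge C^{-1}\big(\sigma+\log(1+\sigma\log n)\big). \tag{4.3}$$

The classical extremal examples for orthogonal series, which go back to Menshov [11], use the Hilbert kernel to create a logarithmic spike at a random location. We damp this kernel scale by scale.

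Let $U$ be uniform on $\mathbb R/\mathbb Z$, and let
$$K_s(x)=\frac1{1+e^{2s}\tan^2\pi x},\qquad s\ge0.$$
For a continuous nonincreasing function $w$ on $[0,\infty)$ that tends to zero, and a real step function $f$, define
$$Z_w(f)=\int_0^\infty w(s)\int_0^1f(y)K_s'(y-U)\,dy\,ds.$$
In particular,
$$Z_w(1_{(0,t]})=H(t-U)-H(U),\qquad H(x)=\int_0^\infty w(s)K_s(x)\,ds. \tag{4.4}$$
As $H(x)<\infty$ for $x\ne0$, the outer integral defining $Z_w(f)$ converges absolutely almost surely.

The proof of Proposition 4.1 rests on two lemmas. Part (iii) of the first adapts the classical proof that conjugates of bounded functions are exponentially integrable [17, Chapter VII].

**Lemma 4.2.** *Let $f$ take values in an interval of length one, and let $V=\int_0^1f^2$. Then*

*(i) $|Z_w(f)|\le\int_0^\infty w(s)\big(1\wedge\sqrt{2\pi Ve^s}\big)\,ds$;*

*(ii) $\mathbb EZ_w(f)^2\le\pi^2w(0)^2V$;*

*(iii) $\mathbb E\cosh Z_w(f)\le1+5V/(1-\kappa)$ whenever $w(0)\le\kappa<1$.*

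*Proof.* (i) Let $c$ be the midpoint of the interval. Since $\int K_s'=0$ and $\int|K_s'|=2$, replacing $f$ by $f-c$ bounds the inner integral by $1$ in absolute value. The function $z=e^s\tan\pi x$ satisfies $z'\le\pi e^s(1+z^2)$, so $|K_s'|\le\pi e^s$ and $\int(K_s')^2\le2\pi e^s$. The Cauchy–Schwarz inequality gives the other bound.

(ii)–(iii) With $r=\tanh(s/2)$, we have
$$\ell_s(x):=\int_0^sK_{s'}(x)\,ds'=-\tfrac12\log(\sin^2\pi x+e^{-2s}\cos^2\pi x)=\log\frac{1+r}{|1-re^{2\pi ix}|}.$$
Put $Q_s=\int_0^1f(y)\ell_s'(y-U)\,dy$. By Fubini's theorem, $Z_w(f)$ is the integral of $Q_s$ against the measure $-dw(s)$, whose mass is $w(0)$. By Jensen's inequality it suffices to bound $\mathbb EQ_s^2$ and $\mathbb E\cosh\kappa Q_s$.

Differentiating $\ell_s$ shows that $Q_s=\pi\operatorname{Im}F(re^{2\pi iU})$, where
$$F(z)=\int_0^1\frac{e^{2\pi iy}+z}{e^{2\pi iy}-z}f(y)\,dy=\hat f(0)+2\sum_{m\ge1}\hat f(m)z^m.$$
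The variable $P=\operatorname{Re}F(re^{2\pi iU})$ is a Poisson integral of $f$, so $|P-c|\le\frac12$ and $\mathbb EP=F(0)$. Parseval's identity gives $\operatorname{Var}P\le V$ and $\mathbb EQ_s^2\le\pi^2V$, proving (ii).

Let $g(p)=\cos(\kappa\pi(p-c))$. The mean value property of $\operatorname{Re}\cos(\kappa\pi(F-c))$ reads $\mathbb E[g(P)\cosh\kappa Q_s]=g(\mathbb EP)$. As $|g''|\le\pi^2$,
$$\mathbb E[g(P)(\cosh\kappa Q_s-1)]=g(\mathbb EP)-\mathbb Eg(P)\le\tfrac{\pi^2}2\operatorname{Var}P\le5V.$$
Since $g(P)\ge\cos(\kappa\pi/2)\ge1-\kappa$, (iii) follows. ∎

**Lemma 4.3.** *There is a universal constant $B_0\ge\pi e$ with the following property. Let $0<\tau\le1$, $B=B_0/\tau$, and*
$$w(s)=\frac e{s+B+\sqrt{s+B}}.$$
*If $f$ takes values in an interval of length one containing $0$, then $Z=Z_w(f)$ and $V=\int_0^1f^2$ satisfy*
$$\log\mathbb E\cosh\lambda Z\le\tfrac12\lambda^2\,\mathbb EZ^2+\tau^2V\big(\phi(\lambda)-\tfrac12\lambda^2\big),\qquad\lambda\ge0.$$

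*Proof.* We may assume $0<V\le1$. We take $B_0$ large enough for each estimate below. Let $\lambda_1=B/(2e)$. Lemma 4.2(iii) gives $\mathbb E\cosh\lambda_1Z\le1+10V$. For $\lambda\le\lambda_1$, comparing power series yields
$$\mathbb E\cosh\lambda Z-1-\tfrac12\lambda^2\mathbb EZ^2\le10V(\lambda/\lambda_1)^3\le\tau^2V\lambda^3/6,$$
which implies the claim.

Let $\lambda>\lambda_1$. Then $\phi(\lambda)-\lambda^2/2\ge e^\lambda/2$, so it suffices to prove $\log\mathbb E\cosh\lambda Z\le R/2$ with $R=\tau^2Ve^\lambda$. Put
$$L=\log\frac1V,\qquad\Lambda=L+B,\qquad y=(\lambda-\Lambda)_+,\qquad\kappa=\Big(1+\frac1{2\sqrt\lambda}\Big)^{-1},$$
and note that $1-\kappa\ge1/(3\sqrt\lambda)$. Split $\lambda w$ into $w_1=(\lambda w-\kappa)_+$ and $w_2=(\lambda w)\wedge\kappa$. Then $\lambda Z=Z_1+Z_2$, where $Z_i=Z_{w_i}(f)$.

We bound $Z_1$ pointwise. For $s\le L$ we have $w(s)\le e(1+L-s)/\Lambda$, and so
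$$\int_0^Lw_1(s)\sqrt{2\pi Ve^s}\,ds\le\frac{e\sqrt{2\pi}\,\lambda}\Lambda\int_0^\infty(1+z)e^{-z/2}dz\le41(1+y).$$
If $w_1(s)>0$, then $x=s+B$ satisfies $x\le e\lambda/\kappa\le4\lambda$, and hence $x+\sqrt x\ge x/\kappa$. Therefore
$$\int_L^\infty w_1(s)\,ds\le\kappa J(\lambda),\qquad J(\lambda)=\int_\Lambda^\infty\Big(\frac{e\lambda}x-1\Big)_+dx.$$
The function $J$ is convex, vanishes at $0$, and equals $\Lambda+e\lambda\log(\lambda/\Lambda)$ for $\lambda\ge\Lambda$. Thus $J(\lambda)\le\lambda$ on $[0,\Lambda]$, and $J(\lambda)\le\lambda+ey(1+y)$ in general. Lemma 4.2(i) now gives
$$|Z_1|\le\kappa\lambda+41(1+y)^2\le\lambda-\tfrac13\sqrt\lambda+41(1+y)^2.$$

By Lemma 4.2(ii)–(iii), $\mathbb EZ_1^2\le\lambda^2V$ and $\mathbb E\cosh Z_2-1\le15\sqrt\lambda\,V$. Hence Lemma A.2 gives
$$\mathbb E\cosh\lambda Z-1\le Ve^\lambda\Big[(\lambda^2+30\sqrt\lambda)\,e^{41-\sqrt\lambda/3}\Big]e^{41(2y+y^2)}.$$
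Since $\lambda>B_0/(2e\tau)$, the bracket is at most $\lambda^{-2}\le\tau^2/4$. It follows that
$$\log\mathbb E\cosh\lambda Z\le R/4+41(2y+y^2).$$
This suffices if $y=0$. If $y>0$, then $R=\tau^2e^{B+y}\ge B_0^2e^y/2$, so $41(2y+y^2)\le82e^y\le R/4$. ∎

*Proof of Proposition 4.1.* Take $w$ from Lemma 4.3 with $\tau=\sigma\wedge1$, so that $\pi w(0)\le\sigma$. By Lemma 4.2(ii) and homogeneity, the quadratic form
$$\sigma^2\int_0^1f^2-(1+\theta)^{-2}\,\mathbb EZ_w(f)^2$$
is nonnegative on all step functions. Let $G(f)$ be a centered Gaussian process, linear in $f$, with this variance. Let $\xi$ be a uniform sign, with $\xi,U,G$ independent, and set
$$X(f)=\frac{\xi Z_w(f)}{1+\theta}+G(f). \tag{4.5}$$
Then $\operatorname{Var}X(f)=\sigma^2\int f^2$ for every $f$. If $-\theta\le f\le1$, Lemma 4.3 applied to $f/(1+\theta)$ gives
$$\log\mathbb Ee^{\lambda X(f)}\le\sigma^2\phi(|\lambda|)\int_0^1f^2.$$
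Thus the variables $X_i=X(1_{((i-1)/n,\,i/n]})$ are uncorrelated and satisfy (4.1).

Some point $k/n$ lies within $1/(2n)$ of $U$. For $n\ge2$ and $|x|\le1/(2n)$ we have $|\tan\pi x|\le2/n$, so $K_s(x)\ge1-4e^{2s}/n^2$. Therefore
$$\max_kH(k/n-U)\ge\int_0^{\log n}w(s)\,ds-2w(0), \tag{4.6}$$
which is trivially true for $n=1$ too. Also $\int_0^1K_s=(1+e^s)^{-1}$, so $\mathbb EH(U)\le w(0)$. Removing $G$ by Jensen's inequality and using (4.4), we get
$$(1+\theta)\,\mathbb ES^*\ge\int_0^{\log n}w(s)\,ds-\sigma.$$

With $x=s+B$, we have both $w(s)\ge e/x-e/x^{3/2}$ and $w(s)\ge e/(2x)$. The integral is thus at least $e\log(1+\tau\log n)-C$, and at least $C^{-1}\log(1+\tau\log n)$. Furthermore,
$$\log(1+\tau\log n)\ge\log(1+\sigma\log n)-\sigma.$$
The first bound for the integral gives (4.2). The second gives (4.3), because $S_n=G(1)$ and hence $\mathbb ES^*\ge\sigma\sqrt{2/\pi}$. ∎

## 5 General index sets

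Let $(T,\rho)$ be a finite metric space with diameter $\Delta>0$ and closed balls $\mathcal B(t,\delta)$. Define
$$M(T,\rho)=\sup\mathbb E\max_{s,t}|Y_s-Y_t|,$$
where the supremum is over centered processes with $\sigma^2_{\rm SP}(Y_s-Y_t)\le\rho(s,t)$. Sequences with a given profile correspond to $T=\{0,\dots,n\}$ and $\rho(i,j)=v_{i+1}+\dots+v_j$.

The proof of Proposition 3.1 switched once from second moments to Bennett's inequality. In general, each point may need its own sequence of switches. For a probability measure $\mu$ with full support, let
$$\Gamma_\mu(t)=\inf\sum_{i=1}^mq\big(\delta_{i-1},\mu(\mathcal B(t,\delta_i))\big),\qquad q(v,p)=\sqrt{v/p}\,\wedge\,b\big(v,\log(e/p)\big),$$
where the infimum is over all finite chains $\Delta=\delta_0\ge\delta_1\ge\dots\ge\delta_m=0$.

**Proposition 5.1.** *For every finite metric space,*
$$C^{-1}\inf_\mu\max_t\Gamma_\mu(t)\le M(T,\rho)\le C\inf_\mu\max_t\Gamma_\mu(t).$$

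The counterpart for Orlicz norms is due to Bednorz [2]. We borrow three devices from that theory: radii of prescribed mass [15, 1], bumps around a random point [2], and Fernique's passage from averages to maxima (see [3]).

### 5.1 Upper bound

Fix $\mu$, and let $d=\sqrt\rho$, which is again a metric. For integers $l\ge0$, let $r_l(t)$ be the least $r\ge0$ with $\mu(\mathcal B(t,r^2))\ge81^{-l}$. It is 1-Lipschitz for $d$, nonincreasing in $l$, and eventually zero.

Divide the levels into blocks $I_k=\{l_k,\dots,l_{k+1}-1\}$, where $l_k=2^k-1$ and $k\ge0$. Write $\beta_k(r)=b(r^2,2^k)$, so that $\beta_k(cr)\le c\beta_k(r)$ for $c\ge1$ by Lemma A.1(i). Put
$$a_l=9^lr_l,\qquad A_k=\sum_{l\in I_k}a_l,\qquad B_k=\beta_k(r_{l_k}),\qquad\tilde\Gamma=\sum_kA_k\wedge B_k.$$

**Lemma 5.2.** *$\tilde\Gamma(t)\le C\,\Gamma_\mu(t)$ for all $t$.*

*Proof.* Fix $t$ and a chain of total cost $Q$. Let $p_i=\mu(\mathcal B(t,\delta_i))$, and let $n_i$ be the least $l\ge0$ with $81^{-l}\le p_i$. Assign the levels $n_{i-1}\le l<n_i$ to step $i$. They satisfy $r_l^2\le\delta_{i-1}$ and $81^l<1/p_i$. Unassigned levels have $r_l=0$.

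Mark a level if the cost of its step is smaller than $\sqrt{\delta_{i-1}/p_i}$. By geometric summation, the unmarked $a_l$ add up to at most $2Q$.

In a block $I_k$ that contains a marked level, let $j=j(k)$ be the first one. If $j$ belongs to step $i$, then $2^k\le j+1\le\log(e/p_i)$. By Lemma A.1(i), $\beta_k(r_j)$ is at most $(2^k/\log(e/p_i))^{1/2}$ times the cost of that step. Hence $\sum_k\beta_k(r_{j(k)})\le4Q$.

It remains to show for each such block that
$$A_k\wedge B_k\le C\Big(\beta+\sum_{l_k\le l<j}a_l\Big),\qquad\beta=\beta_k(r_j).$$
This is clear if $j=l_k$ or $r_j=0$. Otherwise put $u=2^k$. Lemma A.1(ii) with $L=u$ gives $B_k\le1+2e^{u/2}r_{l_k}\le1+4a_{l_k}$, which suffices when $\beta\ge1/10$. When $\beta<1/10$, Lemma A.1(iii) gives
$$r_j^2\le2\beta e^{-u/\beta}\le2\beta e^{-9u}e^{-1/(10\beta)}\le20\beta^2\,9^{-4u}.$$
In that case the levels $l\ge j$ contribute at most $9^{2u}r_j\le5\beta$ to $A_k$. ∎

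*Proof of the upper bound in Proposition 5.1.* (i) *Nets.* Scan $T$ in increasing order of $r_l$, and put $t$ into $T_l$ unless a selected point lies within $d$-distance $4r_l(t)$. Every $t$ then has a point $\pi_l(t)\in T_l$ with
$$d(t,\pi_l(t))\le4r_l(t),\qquad r_l(\pi_l(t))\le r_l(t).$$
Distinct $s,s'\in T_l$ satisfy $d(s,s')>4(r_l(s)\vee r_l(s'))$. Hence the balls $\mathcal B_l(s)=\mathcal B(s,r_l(s)^2)$, $s\in T_l$, are disjoint. In particular $|T_l|\le81^l$, and $T_0$ is a single point $o$.

If $t\in\mathcal B_l(s)$, then $r_l(t)\ge r_l(s)/2$, since otherwise $\pi_l(t)$ would be another point of $T_l$ within distance $3r_l(s)$ of $s$. The Lipschitz property now gives
$$r_j(s)/3\le r_j(t)\le2r_j(s),\qquad j\le l,\ t\in\mathcal B_l(s). \tag{5.1}$$

(ii) *Increments.* Let $\Xi\ge1$ be the least number such that $|Y_s-Y_{s'}|\le\Xi\beta_k(d(s,s'))$ for all $k$ and all $s,s'\in\bigcup_{l\le l_{k+1}}T_l$. For each $k$ there are at most $e^{18\cdot2^k}$ such pairs. By (2.2) and Lemma A.1(i),
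$$\mathbb P(\Xi>x)\le\sum_k2e^{-(x-18)2^k},\qquad x\ge19,$$
so $\mathbb E\Xi\le C$.

For $l\in I_k$, call $s\in T_{l+1}$ *$l$-light* if $\sum_{j=l_k}^la_j(s)\le B_k(s)$. Put $W_{s,l}=(Y_s-Y_{\pi_l(s)})^2/a_l(s)$, with $0/0=0$. Then
$$|Y_s-Y_{\pi_l(s)}|\le a_l(s)+W_{s,l},\qquad\mathbb EW_{s,l}\le16\cdot81^{-l}a_l(s)\le C\int_{\mathcal B_{l+1}(s)}a_l\,d\mu,$$
where the last step uses (5.1). Let $W$ be the sum of $W_{s,l}$ over all $l$ and all $l$-light $s$.

For fixed $t$, consider the levels $l\in I_k$ such that $t\in\mathcal B_{l+1}(s)$ for some $l$-light $s$. Applying (5.1) at the largest of them shows that their values $a_l(t)$ add up to at most $2B_k(s)\le6B_k(t)$. They also add up to at most $A_k(t)$. Therefore $\mathbb EW\le C\int\tilde\Gamma\,d\mu$.

(iii) *Chains.* Fix $t$. We move through states $(s,l)$ with $s\in T_l$ and decreasing $l$. We start at $(t,l_K)$, where $K$ is so large that $r_{l_K}\equiv0$, and end at $(o,0)$. Call $I_k$ a *jump block* if $B_k(t)<A_k(t)$. Such a block is crossed in one move, from the current state $(s,l_{k+1})$ to $(\pi_{l_k}(t),l_k)$.

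The other blocks with $k<K$ form maximal runs. A run with levels $m\le l<m'$ is entered at $(\pi_{m'}(t),m')$, and it contributes $\Sigma=\sum_{l=m}^{m'-1}a_l(t)$ to $\tilde\Gamma(t)$. Inside the run, move from $(s,l+1)$, $l\in I_k$, to $(\pi_{l'}(s),l')$, where $l'=l$ if $s$ is $l$-light and $l'=l_k$ otherwise.

Put $x=\sum_{j=l'}^la_j(s)$. The move changes $Y$ by at most $x+W_{s,l}$ in the first case, and by at most $4\Xi B_k(s)\le4\Xi x$ in the second. The potential
$$\Phi(s,l)=9^{m-1}d(s,t)+\sum_{j=m}^{l-1}a_j(s)$$
is $(9^l/8)$-Lipschitz in $s$. Hence
$$\Phi(\pi_{l'}(s),l')\le\Phi(s,l')+a_{l'}(s)/2\le\Phi(s,l+1)-x/2.$$
At entry, $\Phi\le\Sigma+a_{m'}(t)/2\le6\Sigma$, because $a_{m'}\le9a_{m'-1}$. So the values of $x$ along the run add up to at most $12\Sigma$, and the exit point $s$ satisfies $9^{m-1}d(s,t)\le6\Sigma$.

Finally, crossing a jump block from $s$ changes $Y$ by at most $\Xi(4+d(s,t)/r)B_k(t)$, where $r=r_{l_k}(t)>0$. If $s=\pi_{l_{k+1}}(t)$, this is at most $8\Xi B_k(t)$. Otherwise $s$ is the exit point of a run with $m=l_{k+1}$. Then $B_k(t)/r<A_k(t)/r\le2\cdot9^{m-1}$, so the change is at most $\Xi(4B_k(t)+12\Sigma)$.

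Altogether $|Y_t-Y_o|\le60\,\Xi\,\tilde\Gamma(t)+W$. Taking the maximum over $t$ and then expectations, Lemma 5.2 completes the proof. ∎

### 5.2 Lower bound

*Proof of the lower bound in Proposition 5.1.* Fix $\mu$. Let $U$ have law $\mu$, and let $\xi$ be an independent uniform sign. Put $\epsilon_j=4^{-j}\Delta$ for $0\le j\le N$, where $\epsilon_N$ is smaller than all nonzero distances. Define random variables
$$H_0=0,\qquad H_j=\min_{i<j}\big\{H_i+q\big(\epsilon_i,\mu(\mathcal B(U,\epsilon_j))\big)\big\}.$$
Then $H_N\ge\Gamma_\mu(U)$. Since $q$ is nonincreasing in $p$, we also have $g_j=H_j-H_{j-1}\ge0$. Set
$$Y_t=\xi\sum_{j=1}^Ng_j\Big(1-\frac{2\rho(t,U)}{\epsilon_j}\Big)_+,\qquad R_i(t)=\sum_{j>i}g_j1_{E_j(t)},$$
where $E_j(t)=\{\rho(t,U)\le\epsilon_j/2\}$.

On $E_j(t)$ we have $\mu(\mathcal B(U,\epsilon_j))\ge\mathbb P(E_j(t))$. Hence $\mathbb Eg_j^21_{E_j(t)}\le\epsilon_{j-1}$, and Minkowski's inequality gives $\mathbb ER_i(t)^2\le4\epsilon_i$. Moreover, if $j>i$ is the last index for which $E_j(t)$ occurs, then
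$$R_i(t)=H_j-H_i\le b\big(\epsilon_i,\log(e/\mathbb P(E_j(t)))\big).$$
The events are nested, so $\mathbb P(R_i(t)>b(\epsilon_i,1+u))\le e^{-u}$. By Lemma A.3, $\xi R_i(t)/6$ has proxy $\epsilon_i$.

Suppose that $\epsilon_{i+1}<\rho(s,t)\le\epsilon_i$. For $j\le i$, the $j$th terms of $Y_s$ and $Y_t$ differ by at most $2\cdot4^{j-i}(R_{j-1}(s)+R_{j-1}(t))$. The remaining terms contribute at most $R_i(s)+R_i(t)$. Thus
$$|Y_s-Y_t|\le96\sum_{j=0}^i2^{j-i}\big(\tilde R_j(s)+\tilde R_j(t)\big),\qquad\tilde R_j=2^{j-i-1}R_j/6.$$
Each $\xi\tilde R_j$ has proxy $\epsilon_{i+1}$, and the coefficients add up to at most $384$. By convexity of $\cosh$, the symmetric variable $(Y_s-Y_t)/384$ has proxy $\rho(s,t)$. Hence, for any $o\in T$,
$$384\,M(T,\rho)\ge\mathbb EH_N-\mathbb ER_0(o)\ge\int\Gamma_\mu\,d\mu-2\sqrt\Delta.$$
The process $\xi\sqrt{\rho(o,t)}$, with $o$ an endpoint of a diameter, shows that $M(T,\rho)\ge\sqrt\Delta$. So $\int\Gamma_\mu\,d\mu\le CM(T,\rho)$ for every $\mu$.

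In the definition of $\Gamma_\mu(t)$, the radii $\delta_1,\dots,\delta_m$ may be taken to be distinct values of $\rho(t,\cdot)$. Thus $\Gamma_\mu(t)$ is a minimum of finitely many continuous functions of $\mu$. Let $\mu_0$ be uniform. By Kakutani's fixed point theorem, there is a probability measure $\nu$ supported on the maximisers of $\Gamma_\mu$, where $\mu=(\nu+\mu_0)/2$. For this $\mu$, we have $\max_t\Gamma_\mu(t)\le2\int\Gamma_\mu\,d\mu$, and the claim follows. ∎

## 6 Examples

**Example 6.1 (An unbounded process).** Brownian motion and the compensated Poisson process both satisfy
$$\sigma^2_{\rm SP}(Y_t-Y_s)=\operatorname{Var}(Y_t-Y_s)=|t-s|.$$
So does $Y_t=X(1_{(0,t]})$, $0\le t\le1$, where $X$ is given by (4.5) with $\sigma=1$ and $\theta=0$. Its Gaussian part is almost surely bounded on the rationals, by Kolmogorov's continuity criterion. By (4.6), there is an almost surely finite $\eta$ such that
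$$\max_k|Y_{k/n}|\ge e\log\log n-\eta\qquad\text{for all }n\ge2.$$
Every modification of $Y$ therefore has almost surely unbounded paths.

**Example 6.2 (Small total variance).** Let $n\ge2$ and $\sigma\le1/\log n$. By (3.2) and (4.3), the worst case is of order $\sigma\log n$. In this range, sub-Poisson tails improve the Rademacher–Menshov bound by at most a constant factor.

**Example 6.3 (Signed counts).** Suppose that (2.3) holds for $X_i=N_i-\mathbb EN_i$, with $N_i$ integer-valued. If $N_i'$ is an independent copy, then
$$\mathbb E|X_i|\le\mathbb E|N_i-N_i'|\le\mathbb E(N_i-N_i')^2\le2v_i.$$
Hence $\mathbb ES^*\le2\sigma^2$, and the iterated logarithm does not occur for centered counts.

**Example 6.4 (Random fields).** Let $T=\{1/n,\dots,1\}^D$ with $n\ge16$ and $\rho(s,t)=\|s-t\|_\infty$. The uniform measure gives mass at least $\delta^D$ to every ball of radius $\delta\le1$. By Lemma A.1(ii), each step along the radii $e^{-2^i}$ costs at most $CD$. Proposition 5.1 thus gives $M(T,\rho)\le CD\log\log n$. For fixed $D$ this order is attained, by Proposition 4.1 applied to one coordinate. Under variance bounds alone, a single spike of height $\pm n^{(D-1)/2}/\sqrt2$ at a uniform location would be allowed.

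## A Auxiliary results

**Lemma A.1.** *The function $b$ is nondecreasing in both arguments, and $b(0,u)=0$. For $u,v,L>0$ and $A\ge1$:*

*(i) $b(Av,u)\le\sqrt A\,b(v,u)\le b(v,Au)\le A\,b(v,u)$;*

*(ii) $b(v,u)\le\big(u+2\sqrt{uv\phi(L)}\big)/L$, and in particular $b(v,u)\le u+2\sqrt{uv}$;*

*(iii) $\beta=b(v,u)$ is positive, and $v\le\beta/(e^{u/\beta}-1)$.*

*Proof.* (i) For the first inequality, replace $\lambda$ by $\lambda/\sqrt A$ in (2.2) and use (2.1). The other two follow from the first, monotonicity, and $b(v,Au)=A\,b(v/A,u)$.

(ii) Take $\lambda=aL$ with $a=1\wedge\sqrt{u/(v\phi(L))}$, and use (2.1). The special case is $L=1$.

(iii) By Legendre duality [4, Section 2.2], $\beta$ is the positive solution of $vh(\beta/v)=u$, where $h(x)=(1+x)\log(1+x)-x$. Since $h(x)\le x\log(1+x)$, we get $u\le\beta\log(1+\beta/v)$. ∎

**Lemma A.2.** *For all real $x,y$,*
$$\cosh(x+y)-1\le e^{|x|}\big(x^2+2(\cosh y-1)\big).$$

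*Proof.* Let $a=|x|/2$ and $c=|y|/2$. Since $\cosh c\le1+\sinh c$,
$$\sinh(a+c)\le\sinh a+e^a\sinh c\le e^a(a+\sinh c).$$
Square this and use $\cosh2z-1=2\sinh^2z$. ∎

**Lemma A.3.** *Let $v>0$ and $R\ge0$. Suppose that $\mathbb ER^2\le4v$ and $\mathbb P(R>b(v,1+u))\le e^{-u}$ for all $u\ge0$. Then $\mathbb E\cosh(\lambda R/6)\le e^{v\phi(\lambda)}$ for all $\lambda>0$.*

*Proof.* By the definition of $b$, the variable $\lambda R-1-v\phi(\lambda)$ is stochastically dominated by a standard exponential variable. Hence
$$\mathbb Ee^{\lambda R/2}\le2e^{(1+v\phi(\lambda))/2}.$$
Let $v\phi(\lambda_0)=1$. For $\lambda\ge\lambda_0$ the right side is at most $e^{2v\phi(\lambda)}$, and Jensen's inequality gives the claim.

Let $\lambda<\lambda_0$. The ratio $\phi(\lambda y)/\phi(\lambda)$ is at most $y^2$ for $0\le y\le1$. For $y\ge1$ it is nondecreasing in $\lambda$, because $\phi$ has nonnegative Taylor coefficients and so $x\mapsto\log\phi(e^x)$ is convex. Using (2.1) and $\mathbb Ee^{\lambda_0R/2}\le2e$, we obtain
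$$\frac{\mathbb E\phi(\lambda R/6)}{\phi(\lambda)}\le\frac{\mathbb ER^2}{36}+v\,\mathbb E\phi(\lambda_0R/6)\le\frac{1+2e}9\,v\le v.$$
The claim follows from $\cosh x\le1+\phi(x)$ for $x\ge0$. ∎
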